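# A Telescoping Proof of Agreement in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gale and Kariv (2003) study myopic Bayesian agents who share a prior and a bounded payoff function, choose repeatedly among finitely many actions, and observe their neighbors. Their main theorem concerns an agent who observes a neighbor along a link that lies on a directed cycle. Almost surely, this agent is indifferent in the limit between any action she chooses infinitely often and any action the neighbor chooses infinitely often. We give a short proof. Summed around the cycle and over time, the expected regret from copying a neighbor telescopes. The total regret is therefore finite almost surely, and the theorem follows. Martingale convergence is needed only to define the limits in the statement. The same sum bounds the expected total regret on the link by the length of the cycle times the value of perfect information, and this bound can be attained.

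*Journal of Economic Literature* Classification Numbers: D82, D83

## 1 Introduction

In the social network model of Gale and Kariv (2003), henceforth GK, finitely many agents face the same decision problem at every date. They have a common prior, a common bounded payoff function and a finite set of actions. Each starts with a private signal, sees the past actions of her neighbors, and maximizes her current expected payoff.

The central result about this model, Theorem 4 of GK, is an agreement theorem in the tradition of Aumann (1976) and Geanakoplos and Polemarchakis (1982). Suppose that $i$ observes $j$ and that a chain of observation leads from $j$ back to $i$. If $i$ chooses $a$ infinitely often and $j$ chooses $b$ infinitely often, then, outside a null set, $i$ is indifferent between $a$ and $b$ in the limit.

The original proof contains an error. Rosenberg, Solan and Vieille (2009) corrected it and extended the result to forward-looking agents. Mossel and Tamuz (2017, Section 3.1) give an exposition for myopic agents, and related results appear in Mueller-Frank (2013) and Mossel, Mueller-Frank, Sly and Tamuz (2020). The established method is to show that agents' long-run actions are optimal given their limiting information, and to compare the agents in that limiting situation.

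In this paper we compare agents only at finite dates. Define the *regret of imitation* as the amount that an agent expects to lose, given what she knows, by repeating her neighbor's last action instead of optimizing. The argument has two parts.

*Regret is summable:* The mean regret of imitation is the observer's expected payoff today minus the neighbor's expected payoff yesterday. Add these differences around a cycle and over time. All terms cancel except those at the first and last dates, so the total regret is finite almost surely.

*Summability gives agreement:* The terms of a convergent series tend to zero. Hence an action that the neighbor chooses infinitely often has zero regret for the observer in the limit, as does an action that she herself chooses infinitely often.

Two ideas are borrowed. Comparing an agent with an imitator is the Imitation Principle of GK, who point to similar ideas in Bala and Goyal (1998) and Banerjee and Fudenberg (2004). Charging disagreement against the growth of a bounded payoff is the method by which Aaronson (2005) and Collina, Goel, Gupta and Roth (2024) bound the time needed to reach approximate agreement. What we add is that this accounting, carried over the infinite horizon, proves the exact almost-sure theorem directly.

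Section 2 sets out the model and Section 3 illustrates the calculation with two agents. Section 4 states the results, and Section 5 gives a consequence for the short run. Section 6 compares the proof with earlier ones. The proofs are in Section 7, where Sections 7.1–7.3 contain the entire proof of the theorem.

## 2 The model

The model is that of GK, except that we need no topology on the state space.

**The agents**

There are $n\ge 2$ agents and a probability space $(\Omega,\mathcal F,\mathbf P)$. The action set $\mathcal A\subset\mathbf R$ is finite. Action $c$ pays $U(c,\omega)$ to whoever chooses it, where $U(c,\cdot)$ is bounded and measurable. The signal of agent $k$ is a random variable $\sigma_k$. The joint distribution of signals and payoffs is arbitrary.

**The network**

Agent $k$ observes the members of a set $N_k$ of other agents. A *path* of length $p$ from $k_0$ to $k_p$ is a sequence $k_0,\dots,k_p$ in which each agent observes the next. We say that $k$ is *connected to* $l$ if some path leads from $k$ to $l$. The network is *connected* if every agent is connected to every other.

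**Equilibrium**

Let $X_{kt}$ be the action of agent $k$ at date $t=1,2,\dots$, and let $\mathcal F_{kt}$ be her information.

**Definition 1** *The family $\{X_{kt},\mathcal F_{kt}\}$ is an equilibrium if, for all $k$ and $t$,*

*(i) $X_{kt}:\Omega\to\mathcal A$ is $\mathcal F_{kt}$-measurable;*

*(ii) $\mathcal F_{kt}$ is generated by $\sigma_k$ and the actions $X_{ls}$ with $l\in N_k$ and $s<t$;*

*(iii) $X_{kt}$ maximizes $\mathbb E[U(x,\cdot)]$ among $\mathcal F_{kt}$-measurable functions $x:\Omega\to\mathcal A$.*

Ties may be broken in any way consistent with these conditions. Fix an equilibrium and put

$$w_{kt}=\mathbb E[U(X_{kt},\cdot)],\qquad V^c_{kt}=\mathbb E[U(c,\cdot)\mid\mathcal F_{kt}].$$

By (ii), $(V^c_{kt})_{t\ge1}$ is a bounded martingale. A bounded martingale converges almost surely (Billingsley, 1986, Section 35), and we denote the limit by $V^c_{k\infty}$. These limits are the objects that the theorem is about.

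Every $w_{kt}$ lies between $\max_c\mathbb E[U(c,\cdot)]$ and $\mathbb E[\max_c U(c,\cdot)]$, where the lower bound is (iii) applied to constant $x$. The length of this interval,

$$G=\mathbb E\big[\max_c U(c,\cdot)\big]-\max_c\mathbb E[U(c,\cdot)]<\infty,$$

is the value of perfect information.

## 3 Learning with two agents

Suppose that $A$ and $B$ observe each other. If $A$ copied $B$ at date $t+1$, her expected payoff would be $w_{Bt}$. Her mean regret of imitation is therefore $w_{A,t+1}-w_{Bt}\ge0$. Likewise, that of $B$ is $w_{B,t+1}-w_{At}\ge 0$. The two regrets add up to

$$(w_{A,t+1}+w_{B,t+1})-(w_{At}+w_{Bt}),$$

which is the growth of the pair's total expected payoff. That total can grow by at most $2G$ over the whole of time, so the regrets are summable. The general case repeats this calculation on a longer cycle.

### 3.1 An example

It matters that the payoffs being compared are unconditional. Corollaries 2 and 3 of GK compare conditional payoffs $V^*_{kt}=\mathbb E[U(X_{kt},\cdot)\mid \mathcal F_{kt}]$. They assert that, in the limit, the observer's payoff is at least her conditional expectation of the neighbor's payoff. This can fail.

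Let $\omega$ be uniform on $\{1,2\}$, with $U(0,\omega)=0$ and $U(1,\omega)=\omega$. Let $A$ know $\omega$, and let $B$ have a constant signal. Both always choose action $1$, so $B$ learns nothing. At every date $V^*_{At}=\omega$ and $V^*_{Bt}=3/2$, and the asserted inequality is false when $\omega=1$. We use none of GK's intermediate results.

## 4 Asymptotic properties

### 4.1 Regret

The *regret* of action $c$ for agent $k$ at date $t$ is

$$L^c_{kt}=\max_{d\in\mathcal A}V^d_{kt}-V^c_{kt}\ \ge\ 0 .$$

For a random action $x$, we write $L^x_{kt}$ for the random variable $\omega\mapsto L^{x(\omega)}_{kt}(\omega)$, and similarly $V^x_{kt}$. The following standard fact restates condition (iii).

**Lemma 1** *If $x:\Omega\to\mathcal A$ is $\mathcal F_{kt}$-measurable, then $\mathbb E[L^x_{kt}]=w_{kt}-\mathbb E[U(x,\cdot)]$.*

Taking $x=X_{kt}$ shows that an agent's own action has zero regret almost surely.

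### 4.2 Imitation around a cycle

For $l\in N_k$, the *regret of imitation* is

$$R^{kl}_t=L^{X_{lt}}_{k,t+1}\ \ge\ 0 .$$

Since $X_{lt}$ is $\mathcal F_{k,t+1}$-measurable, Lemma 1 gives

$$\mathbb E[R^{kl}_t]=w_{k,t+1}-w_{lt}. \tag{1}$$

**Proposition 2** *Suppose that $j\in N_i$ and that there is a path of length $m-1$ from $j$ to $i$. Then*

$$\mathbb E\Big[\sum_{t=1}^\infty R^{ij}_t\Big]\le mG .$$

*In particular, $R^{ij}_t\to0$ almost surely.*

### 4.3 Agreement

We can now state Theorem 4 of GK. The second equality below adds that the two actions are optimal in the limit.

**Theorem 3** *Suppose that $j\in N_i$ and that $j$ is connected to $i$. For $a,b\in\mathcal A$, let $E^{ab}$ be the event that $X_{it}=a$ for infinitely many $t$ and $X_{jt}=b$ for infinitely many $t$. Then, almost surely on $E^{ab}$,*

$$V^a_{i\infty}=V^b_{i\infty}=\max_{c\in\mathcal A}V^c_{i\infty}.$$

Uniformity of behavior follows in the absence of indifference.

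**Corollary 4** *Suppose that the network is connected. Almost surely on the event that $c\mapsto V^c_{k\infty}$ has a unique maximizer for every agent $k$, all agents choose one and the same action from some finite date onward.*

## 5 Short-run dynamics

Proposition 2 also limits how much disagreement can occur along the way. For $\varepsilon>0$, the indicator of $\{R^{ij}_t\ge\varepsilon\}$ is at most $R^{ij}_t/\varepsilon$. Under the hypotheses of the proposition, therefore,

$$\mathbb E\big[\#\{t: R^{ij}_t\ge\varepsilon\}\big]\le mG/\varepsilon. \tag{2}$$

This bounds the expected number of dates at which $i$ regards $j$'s latest action as a mistake of size at least $\varepsilon$. It does not say when the last such date occurs.

The constant $mG$ cannot be improved for any $m\ge2$. Take $m$ agents, with $N_1=\{m\}$ and $N_k=\{k-1\}$ for $k\ge2$. Agents $1$ and $m$ receive independent uniform signs $s_1,s_m\in\{-1,1\}$, and all other signals are constant. The actions are $\pm1$. An action pays $1$ if it equals $\theta=s_1s_m$ and $0$ otherwise, so $G=1/2$. Put

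$$X_{kt}=\begin{cases}\theta & \text{if } t>k,\\ s_m & \text{if } t\le k \text{ and } k=m,\\ 1 & \text{if } t\le k \text{ and } k<m.\end{cases}$$

This is an equilibrium. Through date $k$, agent $k$ knows only her own signal, which is independent of $\theta$, so she is indifferent. From date $k+1$ she knows $\theta$: agent $1$ deduces it from $X_{m1}=s_m$, and agent $k\ge2$ sees $X_{k-1,k}=\theta$.

Here $R^{1m}_t$ is the indicator of $\{s_1=-1\}$ for $t\le m$, and is zero afterward. Its expected sum is $m/2=mG$. Equality thus holds in Proposition 2, and in (2) with $\varepsilon=1$.

## 6 Discussion

The closest earlier proofs are those of Rosenberg, Solan and Vieille (2009) and Mossel and Tamuz (2017). The most economical version of the limit method that we know, specialized to myopic agents, has four steps.

1. Form the limiting information $\mathcal F_{k\infty}$ of every agent on the cycle, and prove that the actions she chooses infinitely often are optimal given that information. This is the content of Proposition 2.1 of Rosenberg, Solan and Vieille; see also Mossel, Mueller-Frank, Sly and Tamuz (2020).
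2. Select one such action for each agent, measurably for both her and her observer, in such a way that $j$'s selection is $b$ whenever he chooses $b$ infinitely often.
3. Use imitation around the cycle to show that the selections have equal expected payoffs.
4. Convert that equality into almost-sure optimality of $j$'s selection for $i$.

These steps get around a real obstacle. Equality of the limits of the $w_{kt}$ gives only $\mathbb E[R^{ij}_t]\to0$. By itself this does not control an "infinitely often" event, because events whose probabilities tend to zero can occur infinitely often with probability one.

Adding the imitation inequalities, instead of passing to their limits, removes the obstacle in the manner of the first Borel–Cantelli lemma. Our proof keeps the comparison in step 3, at finite dates. It has no limiting $\sigma$-fields, no selection of limit actions and no limiting decision problem. What remains of steps 1 and 4 is the remark that a convergent sequence has the same limit as its subsequences, and this is applied to agent $i$ alone. The other agents enter only through the numbers $w_{kt}$.

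The shorter argument also shows where each assumption is used. Lemma 1 and Proposition 2 use condition (ii) only to ensure that an agent knows her neighbors' latest actions. They remain true for agents who forget everything else, and who then need not have any limiting beliefs. Perfect recall is needed only for the limits in Theorem 3 to exist.

The closest precedents for the summation come from the study of communication protocols. Aaronson (2005) uses the mean square of a posterior expectation as a potential, for two agents and for strongly connected networks. Collina, Goel, Gupta and Roth (2024) use utility as a potential when two parties exchange best-response actions, and obtain $\varepsilon$-agreement with probability $1-\delta$ within $O(1/(\varepsilon\delta))$ rounds. Inequality (2) is a network relative of their bound. Those results give approximate agreement at some round with high probability. We know of no earlier derivation of GK's theorem from summability.

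Our proof covers the myopic model of GK. It does not reach the forward-looking agents of Rosenberg, Solan and Vieille, for whom condition (iii) may fail.

## 7 Proofs

### 7.1 Proof of Lemma 1

For $\mathcal F_{kt}$-measurable $x$, each event $\{x=c\}$ belongs to $\mathcal F_{kt}$, so

$$\mathbb E[V^x_{kt}]=\sum_{c}\mathbb E[\mathbf 1_{\{x=c\}}V^c_{kt}]=\sum_{c}\mathbb E[\mathbf 1_{\{x=c\}}U(c,\cdot)]=\mathbb E[U(x,\cdot)].$$

Maximize both ends over such $x$. On the left the maximum is $\mathbb E[\max_cV^c_{kt}]$, attained by choosing the smallest maximizing action in each state. On the right it is $w_{kt}$, by (i) and (iii). Subtracting the displayed identity from $\mathbb E[\max_cV^c_{kt}]=w_{kt}$ proves the lemma. ∎

### 7.2 Proof of Proposition 2

Let $k_0,k_1,\dots,k_m$ be a path with $k_0=k_m=i$ and $k_1=j$. Regrets are nonnegative, so for every $T$, equation (1) gives

$$\sum_{t=1}^T\mathbb E[R^{ij}_t]\ \le\ \sum_{t=1}^T\sum_{p=0}^{m-1}\big(w_{k_p,\,t+1}-w_{k_{p+1},\,t}\big)\ =\ \sum_{p=0}^{m-1}\big(w_{k_p,\,T+1}-w_{k_p,\,1}\big)\ \le\ mG .$$

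The equality holds because $k_m=k_0$ implies $\sum_p w_{k_{p+1},t}=\sum_p w_{k_p,t}$, after which the sum over $t$ telescopes. By monotone convergence, $\sum_tR^{ij}_t$ has expectation at most $mG$. The series is therefore finite almost surely, and its terms tend to zero. ∎

### 7.3 Proof of Theorem 3

Outside a null set, the $V^c_{it}$ converge for all $c$, we have $L^{X_{it}}_{it}=0$ for all $t$ (Lemma 1), and $R^{ij}_t\to0$ (Proposition 2). Fix a state in $E^{ab}$ outside this null set.

At the infinitely many dates with $X_{it}=a$, we have $L^a_{it}=0$. Along the infinitely many dates with $X_{jt}=b$, we have $L^b_{i,t+1}=R^{ij}_t\to0$. The sequences $L^a_{it}$ and $L^b_{it}$ converge, so both have limit zero. That is, $V^a_{i\infty}=V^b_{i\infty}=\max_cV^c_{i\infty}$. ∎

### 7.4 Proof of Corollary 4

Fix a state in the stated event, outside the finitely many null sets of Theorem 3, and let $c_k$ be the unique maximizer for agent $k$. Since $\mathcal A$ is finite, every agent chooses some action infinitely often. If $j\in N_i$, Theorem 3 shows that every action chosen infinitely often by $i$ or by $j$ equals $c_i$. Hence both agents choose $c_i$ from some date onward. The network is finite and connected, so all agents eventually choose the same action. ∎
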